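\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Depth Complexity of Orthogonal and\\ Lipschitz-Certified Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolutional networks with Lipschitz guarantees are assembled from layers that have small kernels and are orthogonal or bounded in norm. We determine how many such layers are needed to represent all convolutions with a given larger kernel, when the number of channels may grow by a constant factor only. Consider convolutions with $c$ channels and kernel size $2n+1$ in $d\ge2$ spatial dimensions. We prove that each of them is exactly a product of $O(n^d)$ two-tap layers with at most $8dc$ channels, such that the product of the operator norms of the layers is within any prescribed factor $1+\eps$ of the true norm. We then prove that, for every $\eta>0$ and all $c\ge c_0(d,\eta)$, each orthogonal convolution is exactly realized by $O(n^{d+\eta})$ orthogonal two-tap blocks on $2c$ channels. Conversely, depth $\Omega(n^d)$ is necessary in both problems, and depth $\Omega(n^d/\log n)$ is necessary even to approximate orthogonal convolutions within a fixed error less than one. In particular, the block convolution orthogonal parameterization with auxiliary channels covers all orthogonal convolutions with $c^2n^{d+o(1)}$ parameters, and the exponent is optimal.

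\medskip
\noindent{\bf Keywords:} convolutional networks, Lipschitz certificates, orthogonal convolutions, paraunitary matrices, depth complexity
\end{abstract}

\section{Introduction}

A bound on the Lipschitz constant of a neural network certifies its robustness to adversarial perturbations \cite{Tsuzuku} and enters bounds on its generalization error \cite{Bartlett}. The usual bound is the product of the operator norms of the layers. To keep this product from being wasteful, the layers are often made orthogonal \cite{Boissin,Li,Su,Trockman}. For fully connected networks, it was recently shown that layerwise norm constraints do not prevent universal approximation of $1$-Lipschitz maps \cite{Goujon,Murari}.

In convolutional networks, a question of expressive power arises already for the linear layers. Small kernels are the standard choice, since $n$ layers of size $3\times3$ have the same receptive field as one layer of size $(2n+1)\times(2n+1)$ \cite{VGG}. A stack with the right receptive field need not be able to compute a given filter, however. When it can, the product of its norms may be far larger than the norm of the filter. This paper is about the size that a stack must have in order to compute every filter with no such loss.

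In one spatial dimension the answer is classical. Every orthogonal convolution of kernel size $2n+1$ is a product of $O(n)$ orthogonal blocks with two taps each \cite{Kautsky,Vaidyanathan}. The block convolution orthogonal parameterization (BCOP) of \cite{Li}, which builds on \cite{Xiao}, alternates such blocks along the two axes of an image. Li et al.\ \cite{Li} observed that it misses some two-dimensional orthogonal convolutions, and asked whether a simple modification represents all of them. The parameterization of \cite{Su} is complete for separable kernels. Kernels that do not factor in the one-dimensional manner are also known in filter bank theory \cite{Park} and in multivariate quantum signal processing \cite{Nemeth}.

Two constructions that apply to all kernels are closest to our subject. He, Li and Xu \cite{HeLiXu} decompose an arbitrary two-dimensional kernel into $3\times3$ kernels, without a constraint on the norms. In quantum computation, linear combinations of unitaries \cite{Childs} and oblivious amplitude amplification \cite{Berry} implement a unitary operator that is given as a sum of simpler ones, and they can be applied to the taps of an orthogonal kernel. Both constructions reserve channels for the individual taps. For $c$ channels in $d$ dimensions the width is thus of order $cn^d$, and a single dense layer of that width has far more entries than the kernel itself. We work at width $O(c)$ and obtain the following results.

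\begin{enumerate}
\item Every convolution is a product of $O(\eps^{-d-1}n^d)$ two-tap layers of width $8dc$ whose norms multiply to at most $1+\eps$ times its own norm (Theorem \ref{thm:lip}). For fixed $\eps$, small kernels and a nearly tight certificate together cost only a constant factor in the number of parameters.

\item For every $\eta>0$ and every orthogonal convolution $U$ with $c\ge c_0(d,\eta)$ channels, $U\oplus U^{-1}$ is a product of $O(n^{d+\eta})$ BCOP blocks and their inverses on $2c$ channels (Theorem \ref{thm:orth}). This answers the question of \cite{Li} with doubled channels and with a nearly optimal number of parameters.

\item The orthogonal convolutions form a set of dimension $\Theta(c^2n^d)$ when $c\ge3^d+3$, whereas BCOP at the same kernel size has $O(c^2n)$ parameters. Depth $\Omega(n^d)$ is therefore necessary at width $O(c)$. Up to a logarithm, this remains so for approximation within any fixed error less than one (Theorem \ref{thm:lower}).
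\end{enumerate}

Section \ref{sec:prelim} fixes the notation and proves two exact decompositions of a kernel into frequency bands. Section \ref{sec:lip} shows how a narrow stack can process the bands one after another. Orthogonal layers cannot discard intermediate results, so Section \ref{sec:dil} develops a way of compressing them into few channels. Section \ref{sec:orth} applies it recursively to orthogonal convolutions. The lower bounds are proved in Section \ref{sec:lower}.

\section{Convolutions as Matrix Polynomials}\label{sec:prelim}

\subsection{Stacks and Cascades}

Fix $d\ge2$. Let $\cR$ be the ring of Laurent polynomials in $z=(z_1,\dots,z_d)$ with real or complex coefficients. The theorems concern real coefficients, and complex ones are used only inside the constructions. A convolution $(Wx)(u)=\sum_aW_ax(u-a)$ on $\Z^d$, with $q$ input and $p$ output channels, is identified with
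\[
W(z)=\sum_{a\in\Z^d}W_az^a\in\cR^{p\times q}.
\]
Composition becomes matrix multiplication, and the adjoint is $W^*=\sum_aW_a^*z^{-a}$. The operator norm on $\ell^2$ is
\[
\|W\|=\max_{|z_1|=\dots=|z_d|=1}\|W(z)\|_2 .
\]
Identities between such matrices also hold under circular padding on any finite grid, and the operator norm there is at most $\|W\|$ \cite{Sedghi}.

We say that $W$ has \emph{radius} $n_j$ in $z_j$ if $W_a=0$ whenever $|a_j|>n_j$. Radius $n$ means radius $n$ in every variable, that is, kernel size $2n+1$. We call $W$ a \emph{contraction} if $\|W\|\le1$ and an \emph{isometry} if $W^*W=I$. A square isometry is \emph{unitary}, and an \emph{orthogonal convolution} is a unitary with real coefficients. We write $(X;Y)$ for $X$ placed above $Y$.

\begin{definition}{\bf (Stacks)}
A stack of depth $L\ge1$ and width $C$ is a product $T_L\cdots T_1$ of convolutions of radius $1$, each with at most $C$ input and $C$ output channels. Its certificate is $\prod_l\|T_l\|$. A layer is two-tap if it has the form $A+A'z_j^{\pm1}$ with constant matrices $A,A'$.
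\end{definition}

\begin{definition}{\bf (Cascades)}
A block is a unitary $I-P+z_j^{\pm1}P$, where $P$ is a constant orthogonal projection. A cascade of length $L$ on $C$ channels is a product of $L$ blocks and any number of constant unitary matrices, all of size $C\times C$.
\end{definition}

Conjugation by a constant unitary takes blocks to blocks, so the constant factors of a cascade can be collected into one. Moreover, $I-P+z_j^{-1}P=z_j^{-1}(P+z_j(I-P))$, and the identity is a block. A real cascade of length $L$ is therefore a translate of a BCOP kernel of size $L+1$. It is also a stack with certificate $1$.

To pass from complex to real coefficients, write $W=W'+\mathrm iW''$ with $W',W''$ real, and put
\begin{equation}\label{eq:real}
W^{\R}=\begin{bmatrix}W'&-W''\\W''&W'\end{bmatrix}.
\end{equation}
This operation preserves products, adjoints, blocks and two-tap layers. It preserves norms as well, because $W^\R(z)$ is unitarily equivalent to $W(z)\oplus\overline{W(\bar z)}$. It doubles the number of channels and takes a real $W$ to $W\oplus W$.

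\subsection{Convolutions along a Single Axis}

In the rest of this section the coefficients are complex and $w$ denotes one of the variables. We use the matrix Fej\'er--Riesz theorem \cite{DritschelRovnyak}: if a $q\times q$ Laurent polynomial $Y(w)$ of radius $s$ is positive semidefinite on the unit circle, then $Y=\Gamma^*\Gamma$ for a $q\times q$ polynomial $\Gamma$ of degree at most $s$. The next lemma combines it with the classical factorization from \cite{Kautsky,Vaidyanathan}.

\begin{lemma}\label{lem:one}
A $p\times q$ contraction $S(w)$ of radius $r\ge1$ is the upper left corner of a cascade of length $3r$ on $p+q$ channels. In particular, it is a stack of $3r$ two-tap contractions of width $p+q$.
\end{lemma}

\begin{proof}
Write $I-S^*S=\Gamma^*\Gamma$. Then $V=(w^rS;\Gamma)$ is an isometry and a polynomial of degree at most $2r$. Any isometry $\sum_{t=0}^sV_tw^t$ with $s\ge1$ satisfies $V_0^*V_s=0$. If $P$ projects onto the range of $V_s$, left multiplication by $I-P+w^{-1}P$ thus gives a polynomial isometry of degree at most $s-1$. After $2r$ such steps, $V$ has become a constant isometry, which consists of the first $q$ columns of a constant unitary. The factor $w^{-r}I$ requires $r$ further blocks.
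\end{proof}

\subsection{Decomposition into Frequency Bands}

For an integer $b\ge1$, the Fej\'er kernel is
\[
h_b(w)=\sum_{t}\Bigl(1-\frac{|t|}{b}\Bigr)_+w^t=\frac1b\,|1+w+\dots+w^{b-1}|^2,\qquad |w|=1.
\]
It is nonnegative and has mean one. Hence, for any integer $t_0$, multiplying the coefficient of $w^t$ in a matrix polynomial by $(1-|t-t_0|/b)_+$ does not increase its norm. We refer to this operation as a \emph{Fej\'er multiplier}. With $N=3b$ and $\omega=e^{2\pi\mathrm i/N}$, define the windows
\[
\alpha_l(w)=\frac1{\sqrt{bN}}\sum_{t=0}^{b-1}(\omega^{-l}w)^t,\qquad 1\le l\le N .
\]
They satisfy $\alpha_l^*\alpha_l=h_b(\omega^{-l}w)/N$ and $\sum_l\alpha_l^*\alpha_l=1$.

The following two identities are of the kind used in short-time Fourier analysis \cite{DGM}. In both, $X$ may depend on variables other than $w$, and the radii in those variables are not increased. The first uses windows longer than the kernel.

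\begin{lemma}\label{lem:sample}
Let $X$ have radius $n\ge1$ in $w$, and let $b>2n$. Then $X=\sum_l\alpha_l^*F_l\alpha_l$, where the $F_l$ do not depend on $w$ and $\|F_l\|\le\|X\|/(1-2n/b)$.
\end{lemma}

\begin{proof}
Write $X=\sum_tX_tw^t$ and set $\widetilde X=\sum_t(1-|t|/b)^{-1}X_tw^t$. For $|t|\le n$ we have $|t|=n-n(1-|t|/n)_+$, so the multiplier $|t|$ has norm at most $2n$ on polynomials of radius $n$. The Neumann series gives $\|\widetilde X\|\le\|X\|/(1-2n/b)$. Let $F_l$ be the value of $\widetilde X$ at $w=\omega^l$. Then
\[
\sum_l\alpha_l^*F_l\alpha_l=\sum_{|s|<b}\ \sum_{|t|\le n}\frac{1-|s|/b}{1-|t|/b}\,X_tw^s\cdot\frac1N\sum_l\omega^{l(t-s)}=X,
\]
since $|t-s|<N$ in every term.
\end{proof}

The second allows short windows, and divides the radius by about $b$.

\begin{lemma}\label{lem:decimate}
Let $X$ have radius $n$ in $w$. Then $X(w)=\sum_l\alpha_l^*(w)F_l(w^b)\alpha_l(w)$, where $F_l(w)$ has radius $\lceil n/b\rceil+1$ in $w$ and $\|F_l\|\le5\|X\|$.
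\end{lemma}

\begin{proof}
The de la Vall\'ee Poussin kernel $v=2h_{2b}-h_b$ has radius $2b-1$, and its coefficients equal $1$ for $|t|\le b$. Define
\[
F_l(w^b)=\frac1b\sum_{\zeta^b=1}v(\omega^{-l}\zeta w)X(\zeta w).
\]
The average keeps only exponents divisible by $b$, so $F_l$ is well defined and has the stated radius. On the unit circle,
\[
\frac1b\sum_\zeta h_b(\zeta u)=1,\qquad \frac1b\sum_\zeta h_{2b}(\zeta u)=1+\frac{u^b+u^{-b}}2\le2 ,
\]
which yields $\|F_l\|\le5\|X\|$. The polynomial $h_b(u)v(\zeta u)$ has radius less than $N$ and constant coefficient $h_b(\zeta)$. Its average over the points $u=\omega^{-l}w$ is therefore $h_b(\zeta)$, and
\[
\sum_l\alpha_l^*(w)F_l(w^b)\alpha_l(w)=\frac1b\sum_\zeta h_b(\zeta)X(\zeta w).
\]
The right side is $X(w)$, because $h_b(1)=b$ and $h_b$ vanishes at the other $b$-th roots of unity.
\end{proof}

\section{Deep Stacks with Tight Certificates}\label{sec:lip}

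Lemma \ref{lem:sample} removes one variable with almost no loss of norm, but processing its $N$ bands in parallel takes $Nc$ channels. We instead split the bands off the input one at a time. The operator that does this must be a polynomial contraction, and the obvious choice is a quotient of polynomials. Carrying a small unfiltered copy of the input removes the denominator.

\begin{lemma}\label{lem:transfer}
Let $0<\delta\le1/2$, $\rho=\sqrt\delta$ and $\nu=\lceil1/\delta\rceil$. Let $g(w)$ be a scalar polynomial and $\tilde g(w)$ a column of two polynomials, all of degree less than $b$. Suppose that $g^*g=\tilde g^*\tilde g\le1-\delta$ on the unit circle. Then there is a $3\times2$ contraction $S(w)$ of radius $(\nu+1)b$ with $S(\rho;g)=(\rho;\tilde g)$.
\end{lemma}

\begin{proof}
Put $s=g^*g$, $\tau=\delta+s$, $e=\sum_{j<\nu}(1-\tau)^j$ and $f=(1-es)/\rho$, and let
\[
S=\begin{bmatrix}1-fs/\rho&fg^*\\ f\tilde g&e\,\tilde gg^*\end{bmatrix}.
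\]
The bound on the radius is immediate, and $S(\rho;g)=(\rho;(f\rho+es)\tilde g)=(\rho;\tilde g)$.

Fix a point of the circle. If $s=0$ there, the only nonzero entry of $S$ is a $1$. Otherwise
\[
S=\begin{bmatrix}1&0\\0&\tilde g/\sqrt s\end{bmatrix}
\begin{bmatrix}1-fs/\rho&f\sqrt s\\ f\sqrt s&es\end{bmatrix}
\begin{bmatrix}1&0\\0&g^*/\sqrt s\end{bmatrix},
\]
where the outer factors have norm one. The middle factor is real symmetric and fixes $(\rho;\sqrt s)$. Its other eigenvalue is its trace minus one, namely
\[
es-\frac{s(1-es)}{\delta}=-\frac{s(1-e\tau)}{\delta}=-\frac{s(1-\tau)^\nu}{\delta}.
\]
As $0\le s\le\tau\le1$ and $\tau(1-\tau)^\nu\le1/\nu\le\delta$, this eigenvalue lies in $[-1,0]$.
\end{proof}

The adjoints of such operators merge the processed bands again. This leads to the main result of the section.

\begin{theorem}\label{thm:lip}
There is a constant $A_d$ with the following property. Let $c,n\ge1$ and $0<\eps\le1$. Every real $W\in\cR^{c\times c}$ of radius $n$ equals a real stack $T_L\cdots T_1$ of two-tap layers of width $8dc$, with
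\[
L\le A_d\,\eps^{-d-1}n^d\qquad\text{and}\qquad\prod_{l=1}^L\|T_l\|\le(1+\eps)\|W\|.
\]
\end{theorem}

\begin{proof}
Let $\delta=\eps/(4d)$, $b=\lceil2n/\delta\rceil$ and $N=3b$, and let $\rho,\nu$ be as in Lemma \ref{lem:transfer}. Define
\begin{equation}\label{eq:Lj}
L_1=3n,\qquad L_j=N\bigl(L_{j-1}+6(\nu+1)b\bigr).
\end{equation}
We prove the following by induction on $j$. If $X$ is a complex $c\times c$ contraction of radius $n$ in the variables $z_1,\dots,z_j$, then $(1-\delta)^{2(j-1)}X$ is a stack of at most $L_j$ two-tap contractions of width $4jc$. The case $j=1$ is Lemma \ref{lem:one}.

Let $j\ge2$ and $w=z_j$, and put $\beta_l=\sqrt{1-\delta}\,\alpha_l$. Since $2n/b\le\delta$, Lemma \ref{lem:sample} provides contractions $F_l$ in $z_1,\dots,z_{j-1}$ with $(1-\delta)^2X=\sum_l\beta_l^*F_l\beta_l$. Thus
\begin{equation}\label{eq:bands}
(1-\delta)^{2(j-1)}X=\sum_{l=1}^N\beta_l^*G_l\beta_l,\qquad G_l=(1-\delta)^{2(j-2)}F_l ,
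\end{equation}
and the induction hypothesis applies to each $G_l$.

By the Fej\'er--Riesz theorem, there are scalar polynomials $g_l,g'_l$ of degree less than $b$, for $0\le l\le N$, such that on the circle
\[
|g_l|^2=\sum_{i>l}|\beta_i|^2,\qquad |g'_l|^2=\sum_{i\le l}|\beta_i|^2 .
\]
We take $g_0=g'_N=\sqrt{1-\delta}$. Lemma \ref{lem:transfer} gives contractions $S_l,S_l'$ with
\begin{equation}\label{eq:SS}
S_l(\rho;g_{l-1})=(\rho;g_l;\beta_l),\qquad S'_l(\rho;g'_l)=(\rho;g'_{l-1};\beta_l).
\end{equation}
We tensor all these matrices with $I_c$ without changing the notation.

The stack maintains two signals $x_l,y_l$ of $2c$ channels each. On input $x$, it sets $x_0=(\rho;g_0)x$ and $y_0=0$. For $l=1,\dots,N$ it computes
\[
(x_l;u_l)=S_lx_{l-1},\qquad y_l=(S_l')^*(y_{l-1};G_lu_l).
\]
Its output is $(\rho;g'_N)^*y_N$. The first identity in (\ref{eq:SS}) shows that $x_l=(\rho;g_l)x$ and $u_l=\beta_lx$. The adjoint of the second shows that
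\[
(\rho;g'_l)^*y_l=(\rho;g'_{l-1})^*y_{l-1}+\beta_l^*G_l\beta_lx .
\]
Summing over $l$, we see that the stack computes (\ref{eq:bands}).

The input and output maps are constant contractions and can be absorbed into the adjacent layers. By Lemma \ref{lem:one}, each of $S_l$ and $(S_l')^*$ takes $3(\nu+1)b$ two-tap contractions of width $5c$, while $2c$ other channels pass through unchanged. During the application of $G_l$, there are $4c$ unchanged channels. The depth is therefore at most $L_j$, and the width is at most $\max\{7c,4jc\}=4jc$. This completes the induction.

We may assume $W\ne0$ and take $X=W/\|W\|$. Applying (\ref{eq:real}) to every layer, and keeping the first $c$ inputs and outputs, gives a real stack of width $8dc$. After rescaling one layer, it computes $W$ with certificate at most
\[
(1-\delta)^{-2d}\|W\|\le(1-\eps/2)^{-1}\|W\|\le(1+\eps)\|W\|.
\]
Finally, $b\le3n/\delta$ and $\nu+1\le2/\delta$, so (\ref{eq:Lj}) gives $L_d\le A_d\eps^{-d-1}n^d$.
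\end{proof}

The theorem carries over to ReLU networks on bounded inputs. Between two layers of the stack, add a bias that is constant in space and makes all coordinates positive, apply ReLU, and cancel the image of this bias in the bias of the next layer. Each large kernel of a ReLU network can be replaced in this way without changing the function computed.

For $d\ge3$ one cannot take $\eps=0$, at any depth or width. The obstruction is the one used for wavelet frames in \cite{Charina}. Let $\mathsf M(x,y,t)=x^4y^2+x^2y^4+t^6-3x^2y^2t^2$ be the Motzkin form, which is nonnegative but not a sum of squares. With $z_j=e^{\mathrm i\vartheta_j}$, the real filter $W=1-\frac13\mathsf M(\sin\vartheta_1,\sin\vartheta_2,\sin\vartheta_3)$ has norm one. If it were a product of two-tap contractions, telescoping and the Fej\'er--Riesz theorem would write $1-|W|^2$ as a sum of squared moduli of Laurent polynomials. Its lowest Taylor term at $\vartheta=0$, which is $\frac23\mathsf M$, would then be a sum of squares.

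\section{Dilations with Few Channels}\label{sec:dil}

Every stage of the preceding construction discards part of the signal. A cascade has to keep all these parts, so a direct imitation would use a number of channels that grows with $n$. This section provides the means to compress them. Its statements hold for both real and complex coefficients. From now on,
\[
m=3^d,\qquad \eps_0=\tfrac12\,6^{-d}.
\]

We first show that a convolution of small norm becomes an isometry after a bounded number of row blocks are added. Strictly positive matrix trigonometric polynomials are known to be sums of Hermitian squares \cite{Dritschel}. Near the identity we need, in addition, that the number of squares is bounded and that the radius does not increase.

\begin{lemma}\label{lem:complete}
Let $Y=Y^*\in\cR^{q\times q}$ have radius $2n_j$ in $z_j$ for each $j$, and let $\|Y\|\le\eps_0^2$. Then $I+Y=\Gamma^*\Gamma$ for some $\Gamma\in\cR^{mq\times q}$ of radius $n_j$ in each $z_j$. In particular, every $W\in\cR^{p\times q}$ with $\|W\|\le\eps_0$ extends to an isometry $(W;\Gamma)\in\cR^{(p+mq)\times q}$ with the same radii.
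\end{lemma}

\begin{proof}
For each $j$, define functions of $t\in\Z$ by
\[
\chi_{j,0}(t)=\Bigl(1-\frac{|t|}{n_j+1}\Bigr)_+,\qquad
\chi_{j,\pm}(t)=\chi_{j,0}\bigl(t\mp(n_j+1)\bigr)+\chi_{j,0}\bigl(t\mp2(n_j+1)\bigr).
\]
Restricted to $[-2n_j,2n_j]$, the functions $\chi_{j,-},\chi_{j,0},\chi_{j,+}$ sum to one and are supported in $[-2n_j,0]$, $[-n_j,n_j]$ and $[0,2n_j]$, respectively.

Let $\mathcal H$ be the real vector space of self-adjoint elements of $\cR^{q\times q}$ with radii $2n_j$. For $\sigma\in\{-,0,+\}^d$ and $X\in\mathcal H$, put
\[
\Lambda_\sigma X=\frac12\sum_a\Bigl(\prod_j\chi_{j,\sigma_j}(a_j)\Bigr)X_az^a .
\]
Then $\sum_\sigma\Lambda_\sigma X=X/2$. The bound for Fej\'er multipliers gives $\|\Lambda_\sigma X\|\le2^{d-1}\|X\|$. Moreover, $\Lambda_\sigma X$ is supported in a translate of $\prod_j[-n_j,n_j]$ that contains the origin. The same is then true of $\Gamma_\sigma=m^{-1/2}(I+m\Lambda_\sigma X)$, and
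\[
\sum_\sigma\Gamma_\sigma^*\Gamma_\sigma=I+X+Q(X),\qquad Q(X)=m\sum_\sigma(\Lambda_\sigma X)^*\Lambda_\sigma X\in\mathcal H .
\]
We have $Q(0)=0$ and $\|Q(X)-Q(X')\|\le\frac14\,36^d(\|X\|+\|X'\|)\|X-X'\|$. Hence $X\mapsto Y-Q(X)$ maps the ball $\|X\|\le36^{-d}$ of $\mathcal H$ into itself with Lipschitz constant $1/2$. At its fixed point, $\sum_\sigma\Gamma_\sigma^*\Gamma_\sigma=I+Y$. To obtain $\Gamma$, multiply each $\Gamma_\sigma$ by a monomial that centers its box, and place the results above one another. The last assertion is the case $Y=-W^*W$.
\end{proof}

The lemma says that a short completion exists, but not how to compute it by a cascade. For that we use the following measure of cost.

\begin{definition}{\bf (Dilations with workspace)}
For a unitary $G$ of size $r\le M$, let $\ell_M(G)$ be the least length of a cascade on $M$ channels that equals $G\oplus I_{M-r}$, or $\infty$ if there is none. For $r\le M$, let $\cD_M(r,L)$ be the set of upper left corners of unitaries $G$ of size at most $r$ with $\ell_M(G)\le L$.
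\end{definition}

The distinction between $r$ and $M$ is essential. A cascade for $G$ may use all $M$ channels, but it restores $M-r$ of them whatever they contain. Those channels can therefore hold the data of another computation, as borrowed bits do in reversible circuits \cite{Barenco}. Since permutations of channels have length zero,
\begin{equation}\label{eq:ell}
\ell_M(G^*)=\ell_M(G),\qquad \ell_M(GG')\le\ell_M(G)+\ell_M(G'),\qquad \ell_M(G\oplus G')\le\ell_M(G)+\ell_M(G'),
\end{equation}
whenever the left sides are defined. Also, $\ell_M(G)$ does not increase with $M$. The usual rules for block encodings \cite{Gilyen} take the following form.

\begin{lemma}\label{lem:rules}
Let $W_i\in\cD_M(r_i,L_i)$ for $1\le i\le s$. Put $r=\sum r_i$ and $L=\sum L_i$, and suppose that $r\le M$.
\begin{enumerate}
\item[(a)] $\cD_M(r_1,L_1)$ contains $W_1^*$ and $E^*W_1E'$ for all constant isometries $E,E'$ of compatible sizes. In particular, it contains all submatrices of $W_1$.
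\item[(b)] $\cD_M(r,L)$ contains $W_1\oplus\dots\oplus W_s$. When they are defined, it also contains $W_1\cdots W_s$ and $s^{-1/2}(W_1;\dots;W_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the adjoint of the unitary, or extend $E$ and $E'$ to constant unitaries. The direct sum in (b) follows from (\ref{eq:ell}) and a permutation. The column is the direct sum multiplied by the constant isometry $s^{-1/2}(I;\dots;I)$. For a product $W_1W_2$, first apply the unitary for $W_2$. Then apply the unitary for $W_1$ to the channels that carry the output of $W_2$, supplemented by new channels. The result has size at most $r_1+r_2$ and contains $W_1W_2$ as a submatrix. Longer products follow by induction.
\end{proof}

For an isometry $V\in\cR^{p\times q}$, define the unitary
\[
\Sigma(V)=\begin{bmatrix}0&V^*\\V&I-VV^*\end{bmatrix}=I_{q+p}-\begin{bmatrix}I\\-V\end{bmatrix}\begin{bmatrix}I\\-V\end{bmatrix}^*.
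\]
The next lemma turns a dilation of a multiple of $V$, of any size, into a cascade for $\Sigma(V)$, which has size $p+q$ only. The first half of its proof is exact oblivious amplitude amplification \cite{Berry,Brassard}.

\begin{lemma}\label{lem:amplify}
Let $V\in\cR^{p\times q}$ be an isometry, let $t\ge1$ be an integer, and put $\lambda=\sin\frac{\pi}{4t+2}$. If $\lambda V\in\cD_M(r,L)$ and $r+q\le M$, then $\ell_M(\Sigma(V))\le(4t+2)L$. Consequently, every submatrix of $V$ belongs to $\cD_M(p+q,(4t+2)L)$.
\end{lemma}

\begin{proof}
Let $\theta=\pi/(4t+2)$ and $E=(I_q;0)$. There is a unitary $G$ of size $r$ with $\ell_M(G)\le L$ and $GE=(\lambda V;\Gamma)$. Since $\Gamma^*\Gamma=\cos^2\theta\,I$, the matrices $Y=(V;0)$ and $Z=(0;\Gamma)/\cos\theta$ are isometries with $Y^*Z=0$. Write $X_\phi=\sin\phi\,Y+\cos\phi\,Z$, so that $GE=X_\theta$. Let
\[
J=(-I_p)\oplus I_{r-p},\qquad R=G(2EE^*-I)G^*=2X_\theta X_\theta^*-I .
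\]
Then $JX_\phi=X_{-\phi}$ and $RX_\phi=2\cos(\phi-\theta)X_\theta-X_\phi=X_{2\theta-\phi}$. Hence $G'=(RJ)^tG$ satisfies $G'E=X_{(2t+1)\theta}=Y$ and $\ell_M(G')\le(2t+1)L$. It remains to observe that
\[
(I_q\oplus G')\,\Sigma(E)\,(I_q\oplus G')^*=\Sigma(Y)=\Sigma(V)\oplus I_{r-p},
\]
and that $\Sigma(E)$ is constant.
\end{proof}

\section{Depth of Orthogonal Cascades}\label{sec:orth}

Fix an integer $t\ge1$, depending only on $d$, such that $\lambda=\sin\frac\pi{4t+2}$ satisfies
\begin{equation}\label{eq:lambda}
7^{d-1}\sqrt{m+2}\;\lambda\le\eps_0 .
\end{equation}

We begin with square matrices that are small compared with the number of available channels. Lemma \ref{lem:decimate} reduces such a matrix to $O(b^{d-1})$ matrices whose radii in $z_2,\dots,z_d$ are about $b$ times smaller. The loss of norm in this reduction does not depend on $b$, so compressing the dilation multiplies the length by a factor independent of $b$. A large $b$ then makes the accumulated overhead as small as $n^\eta$. A trade-off of this shape is familiar from Bennett's simulation of irreversible computations \cite{Bennett}.

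\begin{lemma}\label{lem:square}
For every $\eta>0$ there is a constant $B=B(d,\eta)$ such that the following holds for all $q,n\ge1$ and $M\ge Bq$. Every real $W\in\cR^{q\times q}$ of radius $n$ with $\|W\|\le\eps_0$ belongs to $\cD_M(2(m+2)q,\,Bn^{d+\eta})$, with real coefficients throughout.
\end{lemma}

\begin{proof}
By (\ref{eq:real}), it suffices to prove the statement with complex coefficients and with $(m+2)q$ in place of $2(m+2)q$. Let $K=(4t+2)(m+1)3^{d-1}$, and fix an integer $b\ge3$ with $b^\eta\ge K$. Let $k\ge0$ be the least integer with $b^k\ge n$, so that $b^k\le bn$.

For $0\le e\le k$, put $s_e=b^{k-e}$. Let $\cW_e$ consist of the $q\times q$ matrices
\[
X(z_1,z_2^{s_e},\dots,z_d^{s_e}),
\]
where $X$ has radius $n$ in its first variable and radius $b^e+2$ in the others. Let $\cW_{-1}$ consist of the $q\times q$ matrices of radius $n$ that depend on $z_1$ only. The given matrix belongs to $\cW_k$. Note that substituting powers of the variables preserves products, adjoints and norms.

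\emph{Step 1: decomposition.} We claim that every contraction $X\in\cW_e$, $e\ge0$, can be written as
\begin{equation}\label{eq:multiplex}
X=(a'\otimes I_q)^*\Bigl(\bigoplus_lF_l\Bigr)(a\otimes I_q),\qquad F_l\in\cW_{e-1},\quad\|F_l\|\le7^{d-1},
\end{equation}
with at most $(3b)^{d-1}$ summands. Here $a$ and $a'$ are tensor products of $d-1$ isometric columns, each of which depends on one variable, has at most $3b$ entries, and has radius $b^2n$.

For $e\ge1$, apply Lemma \ref{lem:decimate} successively with $w=z_j^{s_e}$ for $j=2,\dots,d$. The new variables are $z_j^{bs_e}=z_j^{s_{e-1}}$, the new radius is $\lceil(b^e+2)/b\rceil+1=b^{e-1}+2$, and the norm grows by at most $5^{d-1}$. This gives (\ref{eq:multiplex}) with $a=a'=\bigotimes_{j\ge2}(\alpha_l(z_j^{s_e}))_l$.

For $e=0$, expand $X$ in the $7^{d-1}$ monomials $\prod_{j\ge2}z_j^{s_0i_j}$ with $|i_j|\le3$. The coefficients lie in $\cW_{-1}$ and, being Fourier coefficients of a contraction, are contractions. Let the $F_l$ be these coefficients multiplied by $7^{d-1}$. Let $a$ be the normalized column of the monomials and $a'$ the normalized column of ones. This proves the claim.

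The tensor product of a block with an identity matrix is a block. Lemma \ref{lem:one} therefore shows that
\begin{equation}\label{eq:address}
a\otimes I_q,\ a'\otimes I_q\in\cD_M\bigl((3b+1)^{d-1}q,\ 3db^2n\bigr)
\end{equation}
as soon as $M\ge(3b+1)^{d-1}q$.

\emph{Step 2: recursion.} Set
\[
r_0=(m+1)\bigl((3b)^{d-1}(m+2)+2(3b+1)^{d-1}\bigr),
\]
and let $M\ge(r_0+1)q$. This one value of $M$ serves for all $e$. Let $L_e\in[0,\infty]$ be the least number such that every $W\in\cW_e$ with $\|W\|\le\eps_0$ belongs to $\cD_M((m+2)q,L_e)$. By Lemma \ref{lem:one}, $L_{-1}\le3n$.

Let $e\ge0$, and let $W\in\cW_e$ have norm at most $\eps_0$. Lemma \ref{lem:complete}, applied before the substitution of powers, extends $W$ to an isometry $V=(X_0;\dots;X_m)$. Here $X_0=W$, and all the $X_i$ are contractions in $\cW_e$. Decompose each $X_i$ by (\ref{eq:multiplex}), and put $\mu=\sqrt{m+1}\,\lambda$. By (\ref{eq:lambda}), the matrices $\mu F_l$ have norm at most $\eps_0$, so they lie in $\cD_M((m+2)q,L_{e-1})$. Lemma \ref{lem:rules} and (\ref{eq:address}) now give
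\[
\lambda V=\frac{(\mu X_0;\dots;\mu X_m)}{\sqrt{m+1}}\in\cD_M\Bigl(r_0q,\ (m+1)\bigl((3b)^{d-1}L_{e-1}+6db^2n\bigr)\Bigr).
\]
Lemma \ref{lem:amplify} reduces the size of the dilation from $r_0q$ to $(m+2)q$, and shows that
\[
L_e\le Kb^{d-1}L_{e-1}+B_1n\le b^{d-1+\eta}L_{e-1}+B_1n ,
\]
where $B_1$ depends only on $d$ and $b$. It follows that
\[
L_k\le(3+B_1)\,n\,b^{(k+1)(d-1+\eta)}\le(3+B_1)\,n\,(b^2n)^{d-1+\eta},
\]
which is the required bound.
\end{proof}

Taking $q=c$ would already give cascades on $O(c)$ channels. To reach $2c$ channels, we take $q$ to be a small fraction of $c$ and assemble the rows and columns in groups.

\begin{theorem}\label{thm:orth}
For every $d\ge2$ and $\eta>0$ there are constants $c_0$ and $A$ with the following property. If $c\ge c_0$, $n\ge1$, and $U$ is an orthogonal convolution with $c$ channels and radius $n$, then $U\oplus U^*$ is a real cascade on $2c$ channels of length at most $An^{d+\eta}$.
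\end{theorem}

\begin{proof}
Let $c_0$ be an integer with $c_0\ge\max\{B,2(m+2)^2\}$, where $B$ comes from Lemma \ref{lem:square}. Put $M=2c$, $q=\lfloor c/c_0\rfloor$ and $s=\lceil c/q\rceil$. Then $M\ge Bq$, $s\le2c_0$ and $sq\le c+q$. Define
\[
L_1=Bn^{d+\eta},\qquad L_j=(4t+2)\bigl(L_{j-1}+(m+1)L_1\bigr).
\]
We claim that, for $1\le j\le s$, every real $W\in\cR^{jq\times q}$ of radius $n$ with $\|W\|\le\eps_0$ satisfies
\begin{equation}\label{eq:rows}
W\in\cD_M\bigl((j+2m+3)q,\ L_j\bigr).
\end{equation}
The case $j=1$ is Lemma \ref{lem:square}. For $j\ge2$, extend $W$ to an isometry $V$ by Lemma \ref{lem:complete}. Split $V$ into its first $(j-1)q$ rows and $m+1$ square matrices. Multiplied by $\sqrt{m+2}\,\lambda$, each of these $m+2$ pieces has norm at most $\eps_0$. By the cases $j-1$ and $1$ of (\ref{eq:rows}) and Lemma \ref{lem:rules},
\[
\lambda V\in\cD_M\bigl(r,\ L_{j-1}+(m+1)L_1\bigr),\qquad r=(j+2m+2)q+2(m+1)(m+2)q .
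\]
There is enough room for this step and for Lemma \ref{lem:amplify}, because $jq\le c+q$ implies
\[
r+q\le c+2(m+2)^2q\le2c .
\]
Lemma \ref{lem:amplify} gives $W\in\cD_M((j+m+1)q,L_j)$, which proves (\ref{eq:rows}).

Now split the columns of $U$ into groups $U_1,\dots,U_s$ of at most $q$ columns each, and split $I_c$ in the same way into $E_1,\dots,E_s$. After padding with zeros to size $sq\times q$, the matrix $\lambda U_i$ satisfies (\ref{eq:rows}) with $j=s$. So does $\lambda U_i$ itself, as a submatrix. Since $U_i$ is an isometry and $(s+2m+4)q\le2c$, Lemma \ref{lem:amplify} gives $\ell_M(\Sigma(U_i))\le(4t+2)L_s$.

Put $Z_i=(E_i;-U_i)$. Up to a permutation of the $2c$ channels, $I-Z_iZ_i^*$ is the direct sum of $\Sigma(U_i)$ and an identity matrix. Since $Z_i^*Z_{i'}=0$ for $i\ne i'$,
\[
\prod_{i=1}^s(I-Z_iZ_i^*)=I-\sum_{i=1}^sZ_iZ_i^*=\begin{bmatrix}0&U^*\\U&0\end{bmatrix}.
\]
Exchanging the two groups of output channels gives $U\oplus U^*$. The length is at most $s(4t+2)L_s$. As $s\le2c_0$, this is at most $An^{d+\eta}$ with $A$ depending only on $d$ and $\eta$.
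\end{proof}

The auxiliary channels do not interact with the first $c$ channels in the final product, so they need no initialization. If $c<c_0$, the theorem applies to $U\oplus I_{c_0-c}$.

The ranks of the projections in the theorem may depend on $U$. By \cite{Li}, any BCOP kernel on $C$ channels is a direct summand of one on $2C$ channels whose projections all have rank $C$: it suffices to replace each $P$ by $P\oplus(I-P)$. We thus obtain a single architecture for all $U$.

\begin{corollary}\label{cor:param}
For every $\eta>0$ and all $c,n\ge1$, there is a BCOP architecture with $4\max\{c,c_0\}$ channels, projections of half rank, and $O_{d,\eta}(c^2n^{d+\eta})$ parameters, such that every orthogonal convolution with $c$ channels and radius $n$ is, up to translation, a direct summand of one of its kernels.
\end{corollary}

\section{Lower Bounds on the Depth}\label{sec:lower}

All coefficients in this section are real. Padding the layers with zeros, we may describe a stack of width $C$ and depth $L$ by $3^dC^2L$ numbers, on which its kernel depends polynomially. If such stacks represent all $c\times c$ convolutions of radius $n$, then
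\begin{equation}\label{eq:count}
3^dC^2L\ge c^2(2n+1)^d .
\end{equation}
Hence the order $n^d$ in Theorem \ref{thm:lip} is optimal.

This count does not directly apply to orthogonal convolutions. For $d\ge2$ the identity $U^*U=I$ imposes more equations than the kernel has entries, so its solution set could be much smaller. The next lemma shows that it is not.

\begin{lemma}\label{lem:many}
For $0<\theta<1$ there is $a=a(d,\theta)>0$ with the following property. For all $c\ge m+3$ and $n\ge1$, there is a linear space $\mathcal X$ of convolutions with $\dim\mathcal X\ge ac^2n^d$, such that every $W\in\mathcal X$ with $\|W\|\le\theta$ is a submatrix, in a fixed position, of an orthogonal convolution with $c$ channels and radius $n$.
\end{lemma}

\begin{proof}
Let $\tau=(1-\theta^2)/2$. By the Weierstrass theorem there is a real polynomial $\varphi$ with $|1-\tau-x-\varphi(x)^2|\le\tau\eps_0^2$ on $[0,\theta^2]$. Put
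\[
\kappa=\max\{1,2\deg\varphi\},\qquad r=\lfloor n/(2\kappa)\rfloor,\qquad q=\lfloor c/(m+3)\rfloor .
\]
Let $\mathcal X$ be the space of $q\times q$ convolutions of radius $r$. Its dimension is
\[
q^2(2r+1)^d\ge\Bigl(\frac c{2(m+3)}\Bigr)^2\Bigl(\frac n{2\kappa}\Bigr)^d .
\]
For $W\in\mathcal X$ with $\|W\|\le\theta$, let $Q=\varphi(W^*W)$. Then $I-W^*W-Q^*Q=\tau(I+Y)$, where $Y=Y^*$ has radius $2\kappa r$ and $\|Y\|\le\eps_0^2$. With $\Gamma$ from Lemma \ref{lem:complete}, the matrix $V=(W;Q;\sqrt\tau\,\Gamma)$ is an isometry of radius $\kappa r$ with $(m+2)q$ rows. The orthogonal convolution $\Sigma(V)\oplus I_{c-(m+3)q}$ has radius $2\kappa r\le n$ and contains $W$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $C\ge c\ge3^d+3$ and $n\ge1$. Let $\mathcal U$ be the set of orthogonal convolutions with $c$ channels and radius $n$.
\begin{enumerate}
\item[(a)] If every $U\in\mathcal U$ equals a stack of width $C$ and depth $L$, then $L\ge a_1c^2n^d/C^2$, where $a_1>0$ depends only on $d$.
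\item[(b)] Let $0\le\gamma<1$. If every $U\in\mathcal U$ is within distance $\gamma$, in operator norm, of a stack of width $C$, depth $L$ and certificate at most $1$, then
\[
L\ge a_2\,\frac{c^2n^d}{C^2\log(2n)},
\]
where $a_2>0$ depends only on $d$ and $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use Lemma \ref{lem:many} with $\theta=1/2$. Extracting the submatrix and projecting linearly onto $\mathcal X$ gives a polynomial map $\R^{3^dC^2L}\to\mathcal X$ whose image contains a ball. By Sard's theorem, $3^dC^2L\ge\dim\mathcal X$.

(b) Put $\sigma=(1-\gamma)/3$, and use Lemma \ref{lem:many} with $\theta=\gamma+2\sigma$. A stack with certificate at most $1$ can be rewritten with contractions as its layers. The contractions of size $C\times C$ and radius $1$ form the unit ball of a normed space of dimension $3^dC^2$. This ball contains a $(\sigma/L)$-net with at most $(3L/\sigma)^{3^dC^2}$ points. By telescoping, each stack under consideration is within $\sigma$ of one of at most $(3L/\sigma)^{3^dC^2L}$ fixed stacks.

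Passing to submatrices, we find that the ball of radius $\theta$ in $\mathcal X$ is covered by that many convex sets of the form
\[
\mathcal K=\{W\in\mathcal X:\|W-Z\|\le\gamma+\sigma\},
\]
where $Z$ need not belong to $\mathcal X$. The set $(\mathcal K-\mathcal K)/2$ lies in the ball of radius $\gamma+\sigma$ of $\mathcal X$. By the Brunn--Minkowski inequality, its volume is at least that of $\mathcal K$. Comparing volumes yields
\[
\Bigl(\frac{\gamma+2\sigma}{\gamma+\sigma}\Bigr)^{\dim\mathcal X}\le\Bigl(\frac{3L}\sigma\Bigr)^{3^dC^2L},
\]
so $C^2L\log(2L)\ge a'c^2n^d$ for some $a'=a'(d,\gamma)>0$. If $L\le n^d$, then $\log(2L)\le d\log(2n)$ and the assertion follows. If $L>n^d$, it follows from $C\ge c$.
\end{proof}

The range of $\gamma$ in (b) is the largest possible, since the zero convolution is at distance $1$ from every $U$. A corner of a cascade is a stack of contractions, so both parts apply to cascades with auxiliary channels. We can now put the bounds together.

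\begin{corollary}
Let $d\ge2$, $0<\eps\le1$ and $\eta>0$.
\begin{enumerate}
\item[(a)] The least depth at which stacks of width $8dc$ represent every $c\times c$ convolution $W$ of radius $n$ with certificate at most $(1+\eps)\|W\|$ is $\Theta_{d,\eps}(n^d)$.
\item[(b)] For $c\ge c_0(d,\eta)$, the least length at which cascades on $2c$ channels contain every orthogonal convolution with $c$ channels and radius $n$ as a direct summand is $\Omega_d(n^d)$ and $O_{d,\eta}(n^{d+\eta})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorem \ref{thm:lip} with (\ref{eq:count}). Part (b) combines Theorems \ref{thm:orth} and \ref{thm:lower}.
\end{proof}

For images, the required depth is thus essentially quadratic in the kernel size, although linear depth already provides the receptive field. The constants in the upper bounds are large, and we have not tried to optimize them. We do not know whether the factor $n^\eta$ in (b) can be removed, or whether the lower bound $c^2n^d/C^2$ can be attained under these norm constraints when $C$ is much larger than $c$.

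\end{document}
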